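# A Sharp Law for the Robust Margin of Compressible Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured compressibility has been observed to make neural networks adversarially vulnerable. The existing explanation is an upper bound on the Lipschitz constant, which cannot show that an attack exists. In this paper, we determine how much robustness a compressible encoder can retain. Suppose the encoder's Jacobian is everywhere within Frobenius distance $t_i$ of a matrix of rank $i$. We prove that perturbations of norm $O(\sqrt k)$ bring the representations of two independent Gaussian inputs within $O((t_0t_1\cdots t_{k-1})^{1/k})$ of each other. The constants are universal, and the sensitive directions may vary arbitrarily with the input. For every nonincreasing sequence $(t_i)$, the budget and the distance are optimal up to constant factors. The resulting vulnerability holds for every training method and persists under transfer to new inputs. The proof establishes a Gaussian Poincaré inequality for $j$-dimensional volumes, using a width–volume inequality of optimal order in Euclidean space.

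## 1 Introduction

Pretrained encoders are routinely compressed and then reused on tasks that their designers never saw. It therefore matters whether compressibility only tends to accompany adversarial vulnerability or forces it. In the first case, better training could remove the problem. In the second, no training can.

Barsbey et al. (2026) argue that the tension is fundamental. In their account, compressibility concentrates a network's sensitivity in a few directions, which adversaries exploit. Their experiments show the effect for several sources of compressibility, under adversarial training, and after transfer. Their robustness theorem, however, bounds vulnerability from above, so it leaves open whether a well-designed compressible encoder could be robust.

For a linear encoder the answer is simple. An adversary cancels the top $k$ singular coordinates at a cost of about $\sqrt k$, and only the spectral tail remains to distinguish inputs. In a nonlinear encoder, the singular directions turn as the input moves. Approximate compressibility also provides no true bottleneck, since the encoder may be injective.

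In this work, we solve the nonlinear problem for $\ell_2$ attacks on Gaussian data. The answer differs from the linear one: it is the *geometric mean* of the first $k$ spectral tails. Our contributions are:

1. We prove a **vulnerability bound for every Lipschitz encoder** in terms of the compressibility of its Jacobian. It has no dependence on input dimension, width, depth, or Lipschitz constant (Theorems 3.1 and 3.2(a)).
2. We show that the bound is **sharp for every compressibility profile**, up to universal constants (Theorem 3.2(b)).
3. We derive its consequences for **neuron and spectral compressibility of any layer**, and for **transfer learning** (Corollaries 3.3 and 3.4).
4. We give a companion inequality with explicit constants, in which all inputs are driven towards **one common representation** (Theorem 3.5).

## 2 Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Singular values are listed in decreasing order and padded with zeros. The letter $C$ denotes a universal constant whose value may change.

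**Data.** We call a distribution on $\mathbb R^d$ *Gaussian-generated* if it has a density and is the image of a standard Gaussian under a 1-Lipschitz map. Examples are $N(0,I_d)$, the uniform distribution on the unit cube, and all 1-strongly log-concave distributions (Caffarelli, 2000). Unless stated otherwise, $x$ and $x'$ are independent draws from such a distribution. For $N(0,I_d)$, they are about $\sqrt{2d}$ apart.

**Encoders.** An encoder is any Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^h$. Its Jacobian $J(x)$ exists almost everywhere and has singular values $\sigma_i(x)$. Our main example is the network
$$\Phi(x)=\phi(W^\lambda\phi(\cdots\phi(W^1x))),\tag{1}$$
where $\phi$ is the ReLU. Biases may be added.

**Robust margin.** For an attack budget $\delta$, define
$$M_\delta(x,x')=\min_{|a|,|a'|\le\delta}|\Phi(x+a)-\Phi(x'+a')|.$$
This is exactly the largest score gap by which a 1-Lipschitz head can separate all attacked versions of $x$ from all attacked versions of $x'$. If it is zero, no head of any kind separates them.

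**Compressibility.** Following Barsbey et al. (2026), a vector is $(q,k,\epsilon)$-compressible if keeping its $k$ largest entries incurs relative $\ell_q$ error at most $\epsilon$. We record this error for all $k$ at once.

**Definition 2.1 (compressibility profile).** For a matrix $A$ and $i\ge0$, let
$$\rho_i(A)=\Big(\sum_{l>i}\sigma_l(A)^2\Big)^{1/2}.$$
For an encoder and $k\ge1$, let
$$R_k(\Phi)=\Big(\mathbb E\prod_{i=0}^{k-1}\rho_i(J(x))^2\Big)^{1/(2k)}.$$

Thus $\rho_i(A)$ is the Frobenius error of the best rank-$i$ approximation of $A$. The spectrum of $A$ is $(2,i,\epsilon)$-compressible exactly when $\rho_i(A)\le\epsilon\|A\|_F$.

## 3 Volume-based adversarial vulnerability bounds

**Motivating idea.** An encoder that keeps inputs apart under attacks of norm $C\sqrt j$ must preserve the shape of $j$-dimensional surfaces spanned by the data. A surface with little volume has no shape to preserve: a small displacement flattens it to dimension $j-1$, and topology then forces distant parts of it to meet. So robustness should require the encoder to preserve $j$-dimensional volume.

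Let $e_j(A)$ be the $j$th elementary symmetric polynomial in the squared singular values of $A$. We measure the average expansion of $j$-dimensional volume by
$$V_j(\Phi)=\mathbb E\sqrt{j!\,e_j(J(x))}.$$

**Theorem 3.1.** *For every encoder $\Phi$, integer $j\ge1$ and $t\ge0$, with probability at least $1-e^{-t^2/2}$,*
$$M_{C\sqrt j+t}(x,x')\le C\,V_j(\Phi)^{1/j}.$$

For $j=1$ we have $V_1=\mathbb E\|J\|_F$, and the theorem is a form of the Maurey–Pisier inequality (Pisier, 1986). For larger $j$, an adversary with budget $C\sqrt j$ can replace length by $j$-dimensional volume. This volume can be arbitrarily small even when the Jacobian is large. Our main result expresses this in terms of compressibility.

**Theorem 3.2.** *The following statements hold for every $k\ge1$.*

**(a) Vulnerability.** *For every encoder $\Phi$ and $t\ge0$, with probability at least $1-e^{-t^2/2}$,*
$$M_{C\sqrt k+t}(x,x')\le C\,R_k(\Phi).$$
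*In particular, if $\rho_i(J(x))\le t_i$ almost everywhere for all $i<k$, the right side is at most $C(t_0\cdots t_{k-1})^{1/k}$.*

**(b) Sharpness.** *Let $x,x'\sim N(0,I_d)$ with $d\ge k$, and let $t_0\ge\dots\ge t_{k-1}>0$. There is an encoder satisfying, almost everywhere, $\rho_i(J(x))\le t_i$ for $i<k$ and $\rho_k(J(x))=0$, such that with probability at least $1-e^{-k/2}$,*
$$M_{\sqrt k/8}(x,x')\ge\tfrac19(t_0\cdots t_{k-1})^{1/k}.$$

The budget in (a) does not grow with $d$. For Gaussian data it is a fraction of order $\sqrt{k/d}$ of the input norm. The hypothesis concerns each Jacobian separately, so no subspace needs to be shared between inputs.

For networks, the bound separates into the structure and scale of individual layers.

**Corollary 3.3.** *Let $\Phi$ be as in (1), and fix any layer $l$. Suppose that for each $i<k$, either the singular values of $W^l$ or the Euclidean norms of its rows are $(2,i,\epsilon_i)$-compressible. Then, with probability at least $1-e^{-t^2/2}$,*
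$$M_{C\sqrt k+t}(x,x')\le C\,(\epsilon_0\cdots\epsilon_{k-1})^{1/k}\,\|W^l\|_F\prod_{l'\ne l}\Big(\prod_{i=1}^{2k}\sigma_i(W^{l'})\Big)^{1/(2k)}.$$

Each remaining layer contributes the geometric mean of its leading singular values, where a Lipschitz bound would use the largest one. An uneven leading spectrum thus reduces the ratio of this margin bound to the product of operator norms, and the reduction compounds with depth.

We next consider transfer. Fix $\Phi$, draw independent inputs $x_1,\dots,x_N$ with $N\ge2$, and give each its own class, as in identification or retrieval. A head $c:\mathbb R^h\to\mathbb R^N$ has *robust logit margin above* $\gamma$ at $x_a$ if $c_a-c_b>\gamma$ at every attacked representation of $x_a$, for all $b\ne a$.

**Corollary 3.4.** *Let $\delta=C\sqrt k+\sqrt{6\log N}$. With probability at least $1-1/N$, the following holds simultaneously for all $\Lambda$ and all heads whose logit differences are $\Lambda$-Lipschitz. At most one of the $N$ inputs has robust logit margin above $C\Lambda R_k(\Phi)$. If $R_k(\Phi)=0$, every head, continuous or not, robustly classifies at most one input.*

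The head may be adversarially trained with full knowledge of the inputs. In contrast, for Gaussian data with $\log N=o(d)$, the identity encoder with a nearest-neighbor head classifies all $N$ inputs robustly up to budget $(1-o(1))\sqrt{d/2}$, with probability tending to one.

The attacks above have a separate meeting point for each pair of inputs. A different volume measure gives a single target.

**Theorem 3.5.** *For every encoder $\Phi$ and $x\sim N(0,I_d)$, there is $z\in\mathbb R^h$ such that*
$$\mathbb E\min_a\Big\{\tfrac12|a|^2+|\Phi(x+a)-z|^2\Big\}\le\log\mathbb E\det\big(I+J(x)^\top J(x)\big).$$

Applying this to multiples of $\Phi$ trades budget against precision. The logarithm makes the bound on the budget diverge as the distance to $z$ tends to zero, even for a Jacobian of finite rank. Theorem 3.2 has no such loss.

## 4 Examples

We now evaluate the bounds in several settings. All statements in this section are analytical.

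**Input-dependent sparsity.** Suppose that at every input, some layer of (1) has fewer than $k$ active neurons. Both the layer and the neurons may depend on the input. Then $R_k=0$, so exact collisions occur at budget $O(\sqrt k)$, whatever the width and weights.

**Power-law spectra.** Suppose $\sigma_i(x)\le i^{-\alpha}$ with $\alpha>1/2$. Then $\rho_i=O_\alpha((i+1)^{1/2-\alpha})$, and hence $R_k=O_\alpha(k^{1/2-\alpha})$. At large budgets $\delta$, the robust margin is $O_\alpha(\delta^{1-2\alpha})$ with high probability. This is the rate for a linear encoder with that spectrum, so nonlinearity gains at most a constant factor.

**Compressibility at a single rank.** Suppose we know only that $\|J\|_F\le F$ and $\rho_k(J)\le\epsilon F$, with $\epsilon\le1$. For $k\le m\le d$, Theorem 3.2 gives a margin of order $F\epsilon^{1-k/m}$ at a budget of order $\sqrt m$, and shows that this cannot be improved beyond constants.

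**A dominant direction is not sufficient.** One might hope to replace the geometric mean by the last tail $\rho_{k-1}$, as in the linear case. The following encoder rules this out. For $b>2$ and $s>0$, set
$$\Phi_d(x)=x_d,\qquad \Phi_i(x)=x_i+b\,\operatorname{dist}(\Phi_{i+1}(x),s\mathbb Z)\quad(i<d).$$
On any bounded region this is a ReLU network. Its Jacobian is $(I-bS)^{-1}$, where $S$ has entries $\pm1$ on the superdiagonal and zeros elsewhere. Since $S$ has $d-1$ singular values equal to one, $I-bS$ has $d-1$ singular values of at least $b-1$. Therefore $\sigma_2(x)\le1/(b-1)$, while $\det J=1$.

For large $b$, the Jacobian is thus arbitrarily close to rank one, in both absolute and relative terms. Yet $|\Phi_i(x)-x_i|\le bs/2$, so for small $s$ the robust margin is arbitrarily close to that of the identity. One very strong direction that turns rapidly can do the work of many weak ones, and the geometric mean accounts for this.

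## 5 Related work

**Compressibility and robustness.** Savostianova et al. (2023) and Barsbey et al. (2026) relate compressibility to condition numbers and operator norms. Xie et al. (2019) obtain attacks of relative size $\sqrt{k/d}$ for classifiers that begin with a random linear compression to $k$ dimensions. Sabour et al. (2016) demonstrate attacks that match internal representations. Lui et al. (2018) use waist inequalities to bound the retrieval precision of continuous dimensionality reduction.

**Unavoidable vulnerability.** Fawzi et al. (2018) show that typical inputs from a smooth generative model lie near the decision boundary of any fixed, balanced classifier. This does not distinguish compressible encoders from the identity, and it does not apply to a head fitted to the attacked inputs. Laws of robustness (Bubeck and Sellke, 2021; Shmalo, 2026) bound the Lipschitz constant of interpolating models from below in terms of their size. Our results place no restriction on size.

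**Comparison to previous research.** The closest mathematical results are the Maurey–Pisier inequality and Gromov's (2003) Gaussian waist theorem. The first uses the whole Jacobian and allows no attack. The second gives exact collisions at budget $O(\sqrt k)$ for maps into $\mathbb R^k$. Theorem 3.1 recovers both pairwise conclusions up to constants and covers the approximately compressible maps between them. Theorem 3.5 is a short consequence of Gromov's theorem applied to the graph of the encoder.

Our main tool, Proposition A.3, flattens a $j$-dimensional surface of volume $v$ with displacement $O(\sqrt j\,v^{1/j})$. Such inequalities go back to Federer and Fleming (1960). For Urysohn width in general metric spaces, Nabutovsky (2022), building on Guth (2017) and Papasoglu (2020), obtains a constant of order $j$. That would lose a factor $\sqrt j$ in our theorem. In Euclidean space, the order $\sqrt j$ is known for the filling radius (Bombieri and Simon, 1983) and for displacement measured in $\ell_\infty$ (Avvakumov and Nabutovsky, 2024). We do not know an earlier proof for Euclidean displacement. Ours draws on Brakke's (1978) smoothed flows and Huisken's (1990) Gaussian densities. The random surfaces we use extend Pisier's random arcs.

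## 6 Conclusion and future work

We determined, up to constants in the budget and the margin, the largest robust margin compatible with a given compressibility profile. At budget of order $\sqrt k$, it is the geometric mean of the first $k$ low-rank approximation errors. This proves a form of the tension proposed by Barsbey et al. (2026), and shows that it depends on lost volume, since a dominant direction alone does not cause it.

**Future work.** Our universal constants are large. Sharpness is over all encoders with a given profile, so an individual encoder may be much less robust than the bound allows. It remains open whether Theorem 3.2(a) holds with one target for all inputs, and whether it extends to all distributions with Gaussian concentration. We do not treat $\ell_\infty$ attacks.

## Appendix A. Proofs

We use the following published results. The last two are needed only for Theorem 3.5. We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$.

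- **(F1) Gaussian concentration.** If $f$ is a 1-Lipschitz function of a standard Gaussian, then each of $f-\mathbb Ef\ge t$ and $f-\mathbb Ef\le-t$ has probability at most $e^{-t^2/2}$.
- **(F2) Dudley's inequality** (Vershynin, 2018, §8.1). Let $(Y_a)$ be a centered continuous process indexed by a compact subset of the ball of radius 2 in $\mathbb R^n$. If $\mathbb P(|Y_a-Y_b|\ge t)\le2e^{-t^2/(2|a-b|^2)}$, then $\mathbb E\max_aY_a\le C\sqrt n$.
- **(F3) Van Kampen–Flores** (Matoušek, 2003, §5.1). Every continuous map from the $j$-skeleton of the simplex with $2j+3$ vertices to $\mathbb R^{2j}$ identifies two points lying in disjoint faces.
- **(F4) Prescribed singular values** (Dacorogna and Marcellini, 1999, Chapter 7). Let $s_1\ge\dots\ge s_k>0$, and let $A\in\mathbb R^{k\times k}$ satisfy $\prod_{i\le m}\sigma_i(A)<\prod_{i\le m}s_i$ for $1\le m\le k$. Then some Lipschitz $u:[0,1]^k\to\mathbb R^k$ equals $Ax$ on the boundary and has Jacobian singular values $s_1,\dots,s_k$ almost everywhere.
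- **(F5) Gaussian waist** (Gromov, 2003). Every continuous map $\mathbb R^n\to\mathbb R^h$, $h\le n$, has a fiber whose $r$-neighborhood has $\gamma_n$-measure at least $\gamma_h(\{|w|\le r\})$ for all $r>0$.
- **(F6) Transportation** (Talagrand, 1996). For every probability measure $\nu$ on $\mathbb R^d$, $W_2^2(\nu,\gamma_d)\le2\,\mathrm{KL}(\nu\|\gamma_d)$.

### A.1 Auxiliary results

The first lemma uses a counting argument familiar from volume sampling (Guruswami and Sinop, 2012).

**Lemma A.1.** *For every matrix $A$, $\ \sqrt{(2k)!\,e_{2k}(A)}\le2^k\prod_{i<k}\rho_i(A)^2$.*

*Proof.* Every set of $m+1$ indices contains at least $m+1-i$ indices greater than $i$. Hence $(m+1-i)e_{m+1}\le\rho_i^2e_m$. Taking $i=\lfloor m/2\rfloor$ gives $(m+1)e_{m+1}\le2\rho_i^2e_m$. Apply this for $m=0,\dots,2k-1$ and take square roots. ∎

Next we construct a bounded vector field that contracts $j$-dimensional volume wherever a measure is denser at a small scale than at a large one.

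**Lemma A.2.** *Let $\mu$ be a compactly supported measure on $\mathbb R^h$ of mass $v>0$. Let $j\ge1$ and $0<\tau_0<\tau_1$, and put*
$$Z_\tau(q)=\int e^{-|p-q|^2/(2\tau)}d\mu(p),\qquad \ell(q)=1+\log\frac{\tau_1}{\tau_0}+\log\frac{v}{Z_{\tau_0}(q)}.$$
*There is a smooth vector field $X$ on $\mathbb R^h$ such that at every $q$:*

1. $|X|\le2\sqrt{j\tau_1}$;
2. $\operatorname{tr}(P\,DX)\le\log(\tau_1^{-j/2}v)-\log(\tau_0^{-j/2}Z_{\tau_0}(q))$ *for every orthogonal projection $P$ of rank $j$;*
3. $\|DX\|\le\ell(q)$ *and* $\|D^2X\|\le C\ell(q)^2/\sqrt{\tau_0}$.

*Proof.* Give $p$ the law proportional to $e^{-|p-q|^2/(2\tau)}d\mu(p)$. Let $b=\mathbb E(p-q)$, let $\Sigma=\operatorname{Cov}(p)$, and let $H=\mathbb E|p-q|^2/\tau$. Differentiating in $q$ and in $\tau$ gives
$$Db=\Sigma/\tau-I,\qquad H=2\tau\,\partial_\tau\log Z_\tau.$$

Choose a smooth $f:[0,\infty)\to[0,2]$ that is eventually constant, with $f(s)=s$ on $[0,1]$ and $0\le f'\le1$. The map $\pi(u)=f(|u|)u/|u|$ satisfies $0\preceq D\pi\preceq I$ and $\|D^2\pi\|\le C$. Set
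$$X_\tau=\sqrt{j\tau}\;\pi\big(b/\sqrt{j\tau}\big),\qquad X=\int_{\tau_0}^{\tau_1}X_\tau\,\frac{d\tau}{2\tau}.$$
Since $|X_\tau|\le2\sqrt{j\tau}$, the first claim holds.

We have $DX_\tau=D\pi\,(\Sigma/\tau-I)$ and $\operatorname{tr}(P\,D\pi\,\Sigma)\le\operatorname{tr}\Sigma$. Therefore
$$\operatorname{tr}(P\,DX_\tau)\le H-|b|^2/\tau-\operatorname{tr}(P\,D\pi).$$
If $|b|^2\le j\tau$, then $\operatorname{tr}(P\,D\pi)=j$. Otherwise $|b|^2/\tau>j$ and $\operatorname{tr}(P\,D\pi)\ge0$. In both cases,
$$\operatorname{tr}(P\,DX_\tau)\le H-j=2\tau\,\partial_\tau\log(\tau^{-j/2}Z_\tau).$$
Integrating and using $Z_{\tau_1}\le v$ proves the second claim.

Integrating $\|DX_\tau\|\le1+H$ in the same way gives $\|DX\|\le\ell$. Finally, $\mathbb Ee^{|p-q|^2/(2\tau)}=v/Z_\tau\le e^\ell$, so $\mathbb E|p-q|^a\le C(\tau\ell)^{a/2}$ for $a=2,3$. The tensor $D^2b$ is the third central moment of $p$ divided by $\tau^2$. Hence
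$$\|D^2X_\tau\|\le C\|Db\|^2/\sqrt\tau+\|D^2b\|\le C\ell^2/\sqrt\tau,$$
and integration completes the proof. ∎

Let $K$ be a finite simplicial complex that is a union of $j$-simplices, $j\ge1$. Call a continuous map $\psi:K\to\mathbb R^h$ *smooth* if it is smooth on each closed $j$-simplex. Its *volume* is the integral of $\sqrt{\det(D\psi^\top D\psi)}$ over these simplices.

**Proposition A.3 (width–volume inequality).** *Let $\psi_0:K\to\mathbb R^h$ be smooth with volume $v_0$, and let $\eta>4e^{11}\sqrt j\,v_0^{1/j}$. There is a continuous map within uniform distance $\eta$ of $\psi_0$ whose image lies in a finite polyhedron of dimension at most $j-1$.*

*Proof.* View $K$ as a subset of a Euclidean space and replace $\psi_0(\theta)$ by $(\psi_0(\theta),s\theta)$ for small $s>0$. This changes the volume arbitrarily little, and the extra coordinates can be projected away at the end. We may therefore assume that $\psi_0$ is an immersion on each simplex. We identify each simplex isometrically with one in $\mathbb R^j$.

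Fix $0<v_*<v_0$. In Steps 1–4 we reduce the volume below $v_*$ with displacement at most $4e^{11}\sqrt j\,v_0^{1/j}$. We stop as soon as this happens, so we may assume that all volumes lie in $[v_*,v_0]$. The letter $B$ denotes constants that may depend on $K,j,h,v_0,v_*$, but not on the index $m$ below.

*Step 1: regularity.* Let $r_m=(m!)^{-2}$. Call $\psi$ *$m$-regular* if, everywhere and for all $u,u'\in\mathbb R^j$,
$$2^{-m}|u|\le|D\psi\,u|\le2^m|u|,\qquad |D^2\psi(u,u')|\le\frac{|D\psi\,u|\,|D\psi\,u'|}{4r_m}.\tag{2}$$
By compactness, $\psi_0$ is $m$-regular for all large $m$. From now on $m$ is sufficiently large and $\psi$ is $m$-regular. Write $r=r_m$, $L=m\log m$, and $\tau_0=r^2/j$.

Suppose $\theta$ and $\theta+u$ lie in one simplex and $|D\psi(\theta)u|\le r$. By (2), the function $a(s)=|D\psi(\theta+su)u|$ satisfies $a'\le a^2/(4r)$, so $a\le4r/3$ on $[0,1]$. Applying (2) again, for every $u'\ne0$,
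$$\Big|\frac{d}{ds}\log|D\psi(\theta+su)u'|\Big|\le\frac13.$$
Thus, on the part of the ellipsoid $E_\theta=\{\theta+u:|D\psi(\theta)u|\le r\}$ inside the simplex, $|D\psi\,u'|$ stays within a factor 2 of its value at $\theta$.

*Step 2: density at the small scale.* Call a smooth map $\chi$ *close to* $\psi$ if $|D\chi\,u|$ is everywhere within a factor 2 of $|D\psi\,u|$. For such a map, let $\mu$ be the image under $\chi$ of its volume measure, and let $v$ be its mass. Define $Z_\tau$ from $\mu$.

By Step 1, $\chi$ maps the part of $E_\theta$ inside the simplex to within $4r$ of $\chi(\theta)$. If all of $E_\theta$ lies in the simplex, its $\chi$-volume is at least $4^{-j}$ times that of a $j$-ball of radius $r$. That ball contains a cube of side $2\sqrt{\tau_0}$. Consequently,
$$Z_{\tau_0}(\chi(\theta))\ge e^{-8j}2^{-j}\tau_0^{j/2}\ge e^{-9j}\tau_0^{j/2}.$$

The remaining points $\theta$ lie within $2^mr$ of the boundary of their simplex. By (2), they carry at most a fraction $B^mr$ of the volume. For every $\theta$, the ellipsoid contains the ball of radius $2^{-m}r$ about $\theta$, and the simplex contains a fixed fraction of that ball. So everywhere,
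$$Z_{\tau_0}(\chi(\theta))\ge B^{-m}\tau_0^{j/2}.\tag{3}$$
Since $mB^mr_m\to0$, these estimates give
$$\frac1v\int\log(\tau_0^{-j/2}Z_{\tau_0})\,d\mu\ge-10j.\tag{4}$$

*Step 3: one move.* Apply Lemma A.2 with $\tau_1=e^{22}v^{2/j}$, which exceeds $\tau_0$ for large $m$. Then $\log(\tau_1^{-j/2}v)=-11j$. By (4), the tangential divergence of $X$ along $\chi$ has volume average at most $-j$. By (3), $\ell\le BL$ on $\chi(K)$, so there
$$\|DX\|\le BL,\qquad\|D^2X\|\le BL^2/r.\tag{5}$$

Replace $\chi$ by $\chi^+=\chi+\varepsilon X\circ\chi$. On a $j$-plane with projection $P$, the Jacobian of $I+\varepsilon DX$ is $1+\varepsilon\operatorname{tr}(P\,DX)+O(B\varepsilon^2L^2)$. For sufficiently small $\varepsilon$, uniformly over maps $\chi$ close to $\psi$, the new volume therefore satisfies
$$v^+\le(1-\varepsilon j/2)\,v.\tag{6}$$
It follows that $(v^+)^{1/j}\le(1-\varepsilon/2)v^{1/j}$, and hence
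$$|\chi^+-\chi|\le2e^{11}\varepsilon\sqrt j\,v^{1/j}\le4e^{11}\sqrt j\,\big(v^{1/j}-(v^+)^{1/j}\big).\tag{7}$$

*Step 4: iteration.* Starting from $\psi$, repeat Step 3, recomputing $X$ each time, until the step sizes sum to $\beta/L$. Here $\beta>0$ is small and independent of $m$. Each move satisfies
$$D\chi^+=(I+\varepsilon DX)D\chi,\qquad D^2\chi^+=(I+\varepsilon DX)D^2\chi+\varepsilon D^2X(D\chi\,\cdot,D\chi\,\cdot).$$
By (5), we can choose $\beta$ so that the accumulated products of the matrices $I+\varepsilon DX$ have singular values in $[1/2,2]$. All intermediate maps are then close to $\psi$, as Step 3 requires.

Summing the second recursion and using (2) and (5), the final map satisfies
$$|D^2\chi(u,u')|\le\frac{BL}{r_m}\,|D\chi\,u|\,|D\chi\,u'|.$$
For large $m$ we have $r_m/r_{m+1}=(m+1)^2\ge4BL$. The final map is therefore $(m+1)$-regular, and we continue with $m+1$ in place of $m$.

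The series $\sum_m\beta/(m\log m)$ diverges. By (6), the volume falls below $v_*$ after finitely many moves. The bounds (7) telescope to the claimed total displacement.

*Step 5: rounding.* Let $\chi$ be the resulting map, and consider a cubical grid of side $s$ with a uniformly random origin. Each projection of $\chi(K)$ onto $j$ coordinates has Lebesgue measure at most $v_*$. So the probability that some point of $\chi(K)$ has $j$ coordinates in $s(\mathbb Z+\frac12)$ is at most $\binom hjv_*/s^j$.

If this is less than one, fix an origin for which no such point exists. By compactness, for some $0<\kappa<s/2$, every point of $\chi(K)$ has at most $j-1$ coordinates within $\kappa$ of $s(\mathbb Z+\frac12)$. Apply to each coordinate the continuous function that rounds to the nearest point of $s\mathbb Z$ outside these $\kappa$-intervals and is linear inside them. The image lies in a bounded part of the $(j-1)$-skeleton of the grid, and points move by at most $s\sqrt h$. Choosing first $s$ and then $v_*$ small enough proves the proposition. ∎

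The last lemma passes from one coincidence on a random surface to typical pairs. Its increment estimate is the symmetry argument of Schechtman (1989).

**Lemma A.4.** *Let $A\subset\mathbb R^{2d}$ be closed, and let $G$ be a $d\times n$ standard Gaussian matrix. Suppose that, with probability at least $1/2$, there are unit vectors $w,w'$ with disjoint supports such that $(Gw,Gw')\in A$. Then independent $x,x'\sim\gamma_d$ satisfy*
$$\mathbb E\operatorname{dist}((x,x'),A)\le C\sqrt n.$$

*Proof.* Write $f=\operatorname{dist}(\cdot,A)$. For a nonempty proper subset $I\subset\{1,\dots,n\}$, let $T_I$ consist of pairs of unit vectors supported on $I$ and on its complement, respectively. Put $F_I=\min_{T_I}f(Gw,Gw')$.

For some fixed $I$, we have $\mathbb P(F_I=0)\ge2^{-n-1}$. Since $w,w'$ are orthonormal, $F_I$ is 1-Lipschitz in $G$ for the Frobenius norm. By (F1), $\mathbb EF_I\le C\sqrt n$.

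Each pair $(Gw,Gw')$ has the law of $(x,x')$. Take $(w,w'),(u,u')\in T_I$. The four vectors $w\pm u$ and $w'\pm u'$ are mutually orthogonal, so their images under $G$ are independent. Condition on $G(w+u)$ and $G(w'+u')$. The difference
$$f(Gw,Gw')-f(Gu,Gu')$$
is then an odd function of a standard Gaussian vector, with Lipschitz constant at most $|(w,w')-(u,u')|$. It has mean zero, so (F1) gives the increment condition in (F2).

Identify $(w,w')$ with $w+w'\in\mathbb R^n$ and apply (F2) to the centered process $\mathbb Ef(x,x')-f(Gw,Gw')$. This yields $\mathbb Ef(x,x')-\mathbb EF_I\le C\sqrt n$. ∎

### A.2 Main results

**Proof of Theorem 3.1.** First let $\Phi$ be smooth and the data standard Gaussian. Let $n=2j+3$, and let $K$ be the $j$-skeleton of the standard simplex in $\mathbb R^n$. For a $d\times n$ standard Gaussian matrix $G$, define
$$\psi_0(\theta)=\Phi(G\theta/|\theta|),\qquad\theta\in K.$$

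The map $\theta\mapsto\theta/|\theta|$ sends each face injectively into a unit $j$-sphere. Let $w$ be a point of that sphere, with orthonormal tangent frame $u_1,\dots,u_j$. The vectors $Gw,Gu_1,\dots,Gu_j$ are independent standard Gaussians. By Cauchy–Binet, for a fixed matrix $J$, the squared volume spanned by $JGu_1,\dots,JGu_j$ has mean $j!\,e_j(J)$. The expected Jacobian of $w\mapsto\Phi(Gw)$ is therefore at most $V_j$.

There are at most $2^n$ faces, and the unit $j$-sphere has volume at most $(C/\sqrt j)^j$. Thus the volume $v_0$ of $\psi_0$ satisfies
$$\mathbb Ev_0\le(C/\sqrt j)^j\,V_j.$$
By Markov's inequality and Proposition A.3, there is a universal $C_0$ with the following property. For any fixed $\eta>C_0V_j^{1/j}$, with probability at least $1/2$, the map $\psi_0$ is within $\eta$ of a continuous map $\psi$ into a finite polyhedron of dimension at most $j-1$.

Such a polyhedron embeds in $\mathbb R^{2j}$ by general position. By (F3), $\psi(\theta)=\psi(\theta')$ for two points in disjoint faces, and so $|\psi_0(\theta)-\psi_0(\theta')|\le2\eta$. Lemma A.4 now applies to
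$$A=\{(y,y'):|\Phi(y)-\Phi(y')|\le2\eta\}.$$
Together with (F1), it shows that $(x,x')$ is within $C\sqrt j+t$ of $A$ with probability at least $1-e^{-t^2/2}$. On this event, $M_{C\sqrt j+t}(x,x')\le2\eta$. Let $\eta$ decrease to $C_0V_j^{1/j}$.

For Lipschitz $\Phi$, mollify. The mollifications converge uniformly, and so do their robust margins. Their Jacobians are uniformly bounded and converge almost everywhere, so $V_j$ converges. The bound passes to the limit.

Finally, suppose $x=T(g)$, with $T$ 1-Lipschitz and $g$ standard Gaussian. Because $x$ has a density, the chain rule holds almost surely. The singular values of $D(\Phi\circ T)(g)$ are then at most those of $J(x)$. Apply the Gaussian case to $\Phi\circ T$, and note that moving $g$ by at most $\delta$ moves $x$ by at most $\delta$. ∎

**Proof of Theorem 3.2.** For **(a)**, Lemma A.1 gives $V_{2k}^{1/(2k)}\le\sqrt2\,R_k$. Apply Theorem 3.1 with $j=2k$.

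For **(b)**, set $s_i=t_{i-1}/\sqrt k$ and $\bar s=(s_1\cdots s_k)^{1/k}$. Since the $s_i$ are nonincreasing, $A=(\bar s/2)I_k$ satisfies the hypothesis of (F4). Let $u$ be the resulting map, and extend $p(y)=u(y)-Ay$ periodically to $\mathbb R^k$. The extension is bounded and Lipschitz, because $p$ vanishes on the boundary of the cube.

Writing $y$ for the first $k$ coordinates of $x$, define
$$\Phi(x)=Ay+\varepsilon\,p(y/\varepsilon).$$
Almost everywhere its nonzero Jacobian singular values are $s_1,\dots,s_k$. Hence $\rho_i^2\le ks_{i+1}^2=t_i^2$ for $i<k$, and $\rho_k=0$.

The variable $|y-y'|^2/2$ has law $\chi_k^2$. Chernoff's bound gives
$$\mathbb P(\chi_k^2\le k/8)\le(e^{7/8}/8)^{k/2}\le e^{-k/2}.$$
Outside this event, $|y-y'|\ge\sqrt k/2$, and therefore
$$M_{\sqrt k/8}(x,x')\ge\frac{\bar s}2\cdot\frac{\sqrt k}4-2\varepsilon\sup|p|.$$
Since $\bar s\sqrt k=(t_0\cdots t_{k-1})^{1/k}$, a sufficiently small $\varepsilon$ proves the claim. ∎

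**Proof of Corollary 3.3.** Almost everywhere, $J=D^\lambda W^\lambda\cdots D^1W^1$ with diagonal binary matrices $D^1,\dots,D^\lambda$. Exterior powers are multiplicative and satisfy
$$\|\wedge^jA\|_F^2=e_j(A),\qquad\|\wedge^jA\|=\sigma_1(A)\cdots\sigma_j(A).$$
Consequently,
$$\sqrt{e_{2k}(J)}\le\sqrt{e_{2k}(W^l)}\prod_{l'\ne l}\prod_{i=1}^{2k}\sigma_i(W^{l'}).$$
Keeping $i$ rows gives a matrix of rank at most $i$, so either form of compressibility implies $\rho_i(W^l)\le\epsilon_i\|W^l\|_F$. Apply Lemma A.1 to $W^l$, and then Theorem 3.1 with $j=2k$. ∎

**Proof of Corollary 3.4.** Apply Theorem 3.2(a) with $t=\sqrt{6\log N}$ and take a union bound over pairs. With probability at least $1-1/N$, we have $M_\delta(x_a,x_b)\le CR_k$ for all $a\ne b$.

If both $x_a$ and $x_b$ have robust logit margin above $\gamma$, then $c_a-c_b$ differs by more than $2\gamma$ at their closest attacked representations. Hence $2\gamma<C\Lambda R_k$. If $R_k=0$, these representations coincide, so no head labels both correctly. ∎

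**Proof of Theorem 3.5.** We first show that some $z$ satisfies
$$\mathbb E\Big[\det(I+J^\top J)^{1/2}\,e^{-|\Phi(x)-z|^2/2}\Big]\ge1.\tag{8}$$
Suppose $\Phi$ is smooth with bounded second derivatives. Apply (F5) to the map $(x,w)\mapsto\Phi(x)-w$ from $\mathbb R^{d+h}$ to $\mathbb R^h$. The resulting fiber is a graph $\{(x,\Phi(x)-z)\}$ with bounded curvature.

Divide the inequality in (F5) by the volume of an $h$-ball of radius $r$, and let $r\to0$. By the tube formula and dominated convergence, the integral of the Gaussian density over the graph is at least $(2\pi)^{-h/2}$. The area element of the graph is $\det(I+J^\top J)^{1/2}dx$, which gives (8).

For general Lipschitz $\Phi$, mollify. The determinants are uniformly bounded, so (8) keeps the corresponding points $z$ bounded. A convergent subsequence and dominated convergence prove (8) for $\Phi$.

Now put $f(x)=|\Phi(x)-z|^2$. By (8) and Cauchy–Schwarz,
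$$-\log\mathbb Ee^{-f}\le\log\mathbb E\det(I+J^\top J).$$
Let $\nu$ have density $e^{-f}/\mathbb Ee^{-f}$ with respect to $\gamma_d$. Couple $x\sim\gamma_d$ and $x+a\sim\nu$ optimally. By (F6),
$$\mathbb E\big[\tfrac12|a|^2+f(x+a)\big]\le\mathrm{KL}(\nu\|\gamma_d)+\mathbb E_\nu f=-\log\mathbb Ee^{-f}.$$
Minimizing over $a$ for each $x$ can only decrease the left side. ∎
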